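# Sharp Generalization Rates for Sign-regularized Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-regularized multi-task learning fits $T$ linear predictors under a common $\ell_1$ budget and limits the sign disagreement between neighboring tasks. Its known generalization bound does not vanish as the sample size per task grows. The usual repair, by contraction and a maximal inequality, loses a factor that grows with $T$, polynomially so for heavy-tailed features. This paper determines the worst-case excess risk of the estimator up to constants. The result covers bounded Lipschitz losses, features with a bounded $p$-th moment for any $1\le p\le\infty$, and all sample sizes, dimensions, task numbers and slack levels, provided the normalized total budget is at least one. We also determine the minimax risk over all algorithms. It can be much smaller, and the same estimator attains it once the features are clipped. A data-dependent version of the upper bound holds under the original hypotheses alone and is never larger than the original bound.

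## 1 Introduction

Related prediction tasks often agree on the direction of a feature's effect while disagreeing on its size. Torres et al. [1] built Sign-regularized Multi-task Learning (SRML) on this observation. Consider $T$ tasks with $m$ examples each, $d$ features, an $\ell_1$ budget $\alpha$ and an $L$-Lipschitz loss with values in $[0,1]$. Their Theorem 1 bounds the excess risk of SRML, with probability $1-\epsilon$, by
$$\frac{2L\alpha}{mT}\max_t\|x_t\|_{1,\infty}+2\sqrt{\frac{2\ln(2/\epsilon)}{mT}},\tag{1}$$
where $\|x_t\|_{1,\infty}$ is the largest $\ell_1$ norm of a column of the data matrix of task $t$. This norm grows linearly in $m$, so the first term has a positive limit unless the features vanish.

Better estimates follow from the literature on linear prediction. Contraction and Massart's lemma [2, 3] give a term of order $(L\alpha/T)\sqrt{\ln(2dT)/m}$ when all columns have bounded empirical second moments. Sharp maximal inequalities for heavy-tailed vectors [4, 5] extend this approach. Local Rademacher analysis gives faster multi-task rates under a Bernstein condition [6], which is not available here. For the squared loss, optimal rates over convex hulls are known from aggregation theory [7, 8], and Bellec [9] bounded the localized Gaussian width behind them.

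Three obstacles separate these results from a sharp bound for SRML. **1) Contraction discards the boundedness of the loss.** The linear class can spend the whole budget on one task, whereas that task's loss can change by at most one. **2) The features may be heavy-tailed.** Bound (1) involves only first moments, and a few large entries can dominate the largest column sum. **3) Optimality requires lower bounds.** These must respect the sign constraint and distinguish the limits of SRML from those of the learning problem.

This paper makes the following contributions:

- **The exact worst-case rate of SRML.** Theorem 1 gives matching upper and lower bounds for every moment order, including the dependence on the confidence level.
- **The exact minimax rate.** Theorem 2 shows that SRML with clipped features is optimal among all algorithms. Together the two theorems identify when plain SRML is suboptimal.
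- **A direct strengthening of (1).** Theorem 3 needs no distributional assumption.

Several ingredients come from earlier work. The nets use a version of Maurey's empirical method [10]. A logarithm of the form $\ln(ed/a^2)$ appears in [9] for the linear class intersected with a Euclidean ball. Sparse packings are the classical route to aggregation lower bounds [7]. Feature clipping is used in [11, 12], and the exponent $1-1/p$ is familiar from heavy-tailed mean estimation [13]. Lecué and Mendelson [14] used spiky columns to defeat basis pursuit, and our lower bound for plain SRML adapts that idea.

## 2 Sign-regularized Multi-task Learning (SRML)

Task $t$ has a distribution $\mu_t$ on $\mathbb R^d\times\mathbb R$ and examples $(x_{ti},y_{ti})\sim\mu_t$, $i\le m$. All examples are independent. For $\alpha>0$ and $\beta\ge0$, the hypothesis class of [1] is
$$\mathcal F_{\alpha,\beta}=\Big\{w\in\mathbb R^{d\times T}:\ \sum_{t=1}^T\|w_t\|_1\le\alpha,\ \ \sum_{t=1}^{T-1}\sum_{j=1}^d\max(0,-w_{tj}w_{t+1,j})\le\beta\Big\}.$$

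**Definition 1 (Risks).** The expected and empirical risks are
$$\mathcal E(w)=\frac1T\sum_t\mathbb E_{\mu_t}\mathcal L(\langle w_t,x\rangle,y),\qquad \hat{\mathcal E}(w)=\frac1{mT}\sum_{t,i}\mathcal L(\langle w_t,x_{ti}\rangle,y_{ti}).$$
We write $w^*$ for a minimizer of $\mathcal E$ over $\mathcal F_{\alpha,\beta}$. The excess risk of $w$ is $\mathcal E(w)-\mathcal E(w^*)$.

## 3 Estimation Method

The *SRML estimator* $\hat w$ is any minimizer of $\hat{\mathcal E}$ over $\mathcal F_{\alpha,\beta}$. The *clipped estimator* $\tilde w$ solves the same problem after every training entry $x_{tij}$ has been projected onto an interval $[-R,R]$. Its risk is still measured on unclipped test data. As in Theorem 1 of [1], the results concern global minimizers.

## 4 Theoretical Analysis

This section states the results. All proofs are in the supplementary material.

### 4.1 Generalization Error Bound

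**Assumption 1.** The loss takes values in $[0,1]$ and is $L$-Lipschitz in its first argument.

**Assumption 2.** For some $p\in[1,\infty]$ and $B>0$, every feature of every task has $L_p$ norm at most $B$.

Assumption 1 is that of [1]. Assumption 2 allows arbitrary dependence among the features. For $p=1$ it only asks that the first term of (1) have a finite limit.

**Definition 2 (Rates).** Let $A=L\alpha B$ be the normalized total budget and $a=A/T$ the budget per task. Put
$$v=\min(1,a),\qquad q=\min(p,2),\qquad d_*=\begin{cases}a^2,&q=2,\\ a\,m^{1/q},&q<2,\end{cases}\qquad \Lambda=\ln\frac{ed}{d_*}.$$
The *complexity term* is
$$\Phi=\Phi_q(a)=\begin{cases}\sqrt{\dfrac dm\ln\big(1+a^qd^{1-q}\big)},&d\le d_*,\\[2ex] a\,(\Lambda/m)^{1-1/q},&d>d_*.\end{cases}$$
The *spike term* and the *confidence term* are
$$S=\begin{cases}\big(a^pd/m^p\big)^{1/(p+1)},&p<\infty\text{ and }d>a\,m^{1/p},\\0,&\text{otherwise,}\end{cases}\qquad \Gamma=\sqrt{\frac{v\ln(1/\epsilon)}{mT}}.$$

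Below, $C_p$ depends only on $p$, and $c>0$ is absolute.

**Theorem 1 (Sharp generalization error bound).** Let $m,T,d\ge1$, $\beta\ge0$, $A\ge1$ and $0<\epsilon\le1/10$.

(i) Under Assumptions 1 and 2, with probability at least $1-\epsilon$,
$$\mathcal E(\hat w)-\mathcal E(w^*)\le C_p\min\{v,\ \Phi+S+\Gamma\}.$$

(ii) For every such choice of parameters and every rule for selecting $\hat w$, there are a loss and distributions satisfying both assumptions for which, with probability greater than $\epsilon$,
$$\mathcal E(\hat w)-\mathcal E(w^*)\ge c\min\{v,\ \Phi+S+\Gamma\}.$$

The condition $A\ge1$ says that the budget of all tasks together can change the loss of one task by a constant. Part (i) applies to any $\alpha$ after enlarging $B$, but we do not claim sharpness for $A<1$.

The theorem has three consequences.

1. With first moments only, the rate is $\min\{v,\sqrt{(d/m)\ln(1+a)}+\Gamma\}$. Thus SRML is consistent whenever (1) has a finite limit.
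2. At a fixed budget per task, neither $\Phi$ nor $S$ depends on $T$.
3. Torres et al. observed that $\beta$ is absent from their bound. Part (ii) shows that no worst-case bound can gain more than a constant factor from $\beta$, even at $\beta=0$.

### 4.2 Minimax Analysis

The spike term is a weakness of the estimator, and clipping removes it. When $d>d_*$, put $\tau=(m/\Lambda)^{1/q}$ and $R=B\tau$. When $d\le d_*$, put $R=\infty$.

**Theorem 2 (Minimax rate).** Take the parameters as in Theorem 1.

(i) Under Assumptions 1 and 2, with probability at least $1-\epsilon$,
$$\mathcal E(\tilde w)-\mathcal E(w^*)\le C_p\min\{v,\ \Phi+\Gamma\}.$$

(ii) Let $\mathcal L(z,y)=(1-\cos(Lz-y))/2$. For every algorithm, even one returning nonlinear predictors, there are distributions satisfying Assumption 2 under which its excess risk is at least $c\min\{v,\Phi+\Gamma\}$ with probability greater than $\epsilon$.

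For example, fix $a=1$ and $1<p<\infty$, and let $m\to\infty$ with $T$ arbitrary. Plain SRML is uniformly consistent if and only if $d=o(m^p)$. Clipped SRML is uniformly consistent if and only if $\ln d=o(m)$, and no algorithm tolerates more features.

### 4.3 Data-dependent Bound

For $q\in[1,2]$ define
$$\hat B_q=\max_{t,j}\Big(\frac1m\sum_i|x_{tij}|^q\Big)^{1/q},\qquad \hat a_q=\frac{\max(1,L\alpha\hat B_q)}{T}.$$

**Theorem 3.** Under Assumption 1 alone, for all $\alpha>0$, $\beta\ge0$ and $\epsilon\in(0,1)$, the following holds with probability at least $1-\epsilon$, simultaneously for all $q\in[1,2]$:
$$\mathcal E(\hat w)-\mathcal E(w^*)\le\min\Big\{\frac{2L\alpha\hat B_1}{T},\ C_q\min\big(1,\Phi_q(\hat a_q)\big)\Big\}+2\sqrt{\frac{2\ln(1/\epsilon)}{mT}}.$$

The first entry of the outer minimum is exactly the first term of (1). At $q=1$ the second entry uses the same statistic of the data and is at most $C\sqrt{(d/m)\ln(1+\hat a_1)}$.

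## 5 Conclusions

We have determined the worst-case excess risk of SRML and the minimax risk of its hypothesis class under every moment order. The two rates differ by one explicit term, which clipping removes. Both are worst-case rates over losses and distributions, so sign regularization may still help on particular problems.

# Supplementary Materials

## A Theoretical Analysis

### A.1 Preliminaries

Rescaling $x$ by $1/B$ and $w$ by $LB$ lets us assume $L=B=1$ and $\alpha=A\ge1$. Put
$$n=mT,\qquad D=dT,\qquad b=a^qd^{1-q}.$$
Let $W$ be the $\ell_1$ ball of radius $A$ in $\mathbb R^D$, and let $W_+$ be its nonnegative part. The only property of the class that we use is $W_+\subseteq\mathcal F_{\alpha,\beta}\subseteq W$. Constants in $\lesssim$ and $\asymp$ depend only on $p$, and they are absolute in Section A.3.

The following facts follow directly from the definitions.

- For $q=2$, the condition $d\le d_*$ is equivalent to $b\ge1$.
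- For $q<2$, the condition $d\le d_*$ is equivalent to $d/m\le b$.
- For $d>d_*$, we have $\Phi=a\tau^{1-q}=a\tau\Lambda/m$. In particular, $\Phi<v$ then forces $q>1$ and $\tau>1$.

Besides symmetrization and McDiarmid's inequality, we use four standard results. The $\sigma$'s denote independent random signs.

**Talagrand's inequality [15].** Let $V=\sup_g|\frac1n\sum_ig_i(Z_i)|$, where the $Z_i$ are independent and the class is separable. Suppose $\mathbb Eg_i(Z_i)=0$, $|g_i|\le2$ and $\frac1n\sum_i\mathbb Eg_i(Z_i)^2\le r^2$. Then, with probability at least $1-e^{-u}$,
$$V\le2\mathbb EV+C\big(r\sqrt{u/n}+u/n\big).\tag{2}$$
By a union bound and integration, any $M$ such variables satisfy
$$\mathbb E\max_kV_k\lesssim\max_k\mathbb EV_k+r\sqrt{\ln(2M)/n}+\ln(2M)/n.\tag{3}$$

**Contraction [16, Theorem 4.12].** If the $\varphi_i$ are 1-Lipschitz and vanish at $0$, then $\mathbb E\sup_z|\sum_i\sigma_i\varphi_i(z_i)|\le2\mathbb E\sup_z|\sum_i\sigma_iz_i|$.

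**The von Bahr–Esseen inequality [17].** For independent centered $X_j$ and $q\in[1,2]$, we have $\mathbb E|\sum_jX_j|^q\le2\sum_j\mathbb E|X_j|^q$.

**Testing bounds [18, Chapter 2].** Suppose $N\ge2$ laws have pairwise Kullback–Leibler divergence at most $\varkappa$. Then every test has worst-case error at least $1-(\varkappa+\ln2)/\ln N$. For $N=2$ the error is also at least $e^{-\varkappa}/4$.

### A.2 Proofs of the Upper Bounds

To cover fixed data as well, we allow independent examples that need not be identically distributed, subject to
$$\frac1m\sum_i\mathbb E|x_{tij}|^q\le1\quad\text{for all }t,j.\tag{4}$$
Define
$$f_w(t,i)=\mathcal L(\langle w_t,x_{ti}\rangle,y_{ti})-\mathcal L(0,y_{ti}),\qquad \mathfrak R=\mathbb E\sup_{w\in W}\Big|\frac1n\sum_{t,i}\sigma_{ti}f_w(t,i)\Big|,$$
$$\|w\|_\circ^2=\frac1n\sum_{t,i}\mathbb E\min\big(1,\langle w_t,x_{ti}\rangle^2\big).$$
The functional $\|\cdot\|_\circ$ satisfies the triangle inequality, and $\|w\|_\circ^2\le\min(1,\|w\|_1/T)$. The difference $f_w-f_{w'}$ is bounded by $1$ and has mean square at most $\|w-w'\|_\circ^2$.

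We measure entropy with the increasing function
$$h(\kappa)=\begin{cases}\kappa\ln(ed/\kappa),&0<\kappa\le d,\\ d\ln(e\kappa/d),&\kappa\ge d.\end{cases}$$

**Lemma 1 (Rounding).** Assume (4). For $\delta\in(0,1]$ let $N_\delta=\{g\in\delta\mathbb Z^D:\|g\|_1\le3A\}$. Then $\ln(2|N_\delta|)\lesssim Th(a/\delta)$. Moreover, every $w\in W$ has some $g\in N_\delta$ with
$$\|w-g\|_\infty\le\delta,\qquad\|w-g\|_\circ^2\le12\min(a\delta^{q-1},d\delta^q).$$

*Proof.* With $K=\lfloor3A/\delta\rfloor$ we have $2\le|N_\delta|\le\binom{2D+K}{K}$. The bound $\ln\binom{x+y}{x}\le x\ln(1+y/x)+y\ln(1+x/y)$ gives $\ln|N_\delta|\le6Th(a/\delta)$.

Round each coordinate of $w$ independently and without bias to an adjacent point of $\delta\mathbb Z$. Then $\mathbb E\|g\|_1=\|w\|_1$ and $\mathbb E|g_{tj}-w_{tj}|^q\le\delta^{q-1}\min(\delta,2|w_{tj}|)$. Since $\min(1,z^2)\le|z|^q$, the von Bahr–Esseen inequality and (4) give
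$$\mathbb E\|w-g\|_\circ^2\le\frac2T\sum_{t,j}\mathbb E|g_{tj}-w_{tj}|^q\le4\min(a\delta^{q-1},d\delta^q).$$
By Markov's inequality, with probability at least $1/3$ neither $\|g\|_1$ nor $\|w-g\|_\circ^2$ exceeds three times its mean. ∎

**Lemma 2 (Complexity).** Assume (4) and $\Phi<v$. If $d>d_*$, assume also that $|x_{tij}|\le\tau$. Then $\mathfrak R\lesssim\Phi$.

*Proof.* We chain the bounded loss down to a chosen scale and apply contraction only below that scale. Fix $1\ge\delta_0>\dots>\delta_J>0$ and put
$$\kappa_l=a/\delta_l,\qquad h_l=h(\kappa_l),\qquad r_l^2=\min(a\delta_l^{q-1},d\delta_l^q),\qquad r_{-1}^2=v.$$
Let $g^l(w)$ be given by Lemma 1 at scale $\delta_l$, and let $g^{-1}=0$. Then
$$f_w=\sum_{l=0}^J(f_{g^l}-f_{g^{l-1}})+(f_w-f_{g^J}).$$
The $l$-th increment ranges over at most $e^{CTh_l}$ functions, each of mean square $\lesssim r_{l-1}^2$. We bound its contribution by (3).

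For the remainder, group the vectors $w$ by the value of $g^J(w)$. The remainder has mean square $\lesssim r_{J-1}^2$. By contraction, the Rademacher average of each group is at most $2U$, where
$$U=\frac1n\mathbb E\sup\big\{\langle z,\xi\rangle:\|z\|_\infty\le\delta_J,\ \|z\|_1\le4A\big\},\qquad\xi_{tj}=\sum_i\sigma_{ti}x_{tij}.$$
Applying (3) to the groups yields
$$\mathfrak R\lesssim U+\sum_{l=0}^J\Big(r_{l-1}\sqrt{h_l/m}+h_l/m\Big).\tag{5}$$

We need two estimates of $U$. First, $\mathbb E|\xi_{tj}|\le\mathbb E(\sum_i|x_{tij}|^q)^{1/q}\le m^{1/q}$, so
$$U\le\delta_J\,d\,m^{1/q-1}.\tag{6}$$
Second, suppose $d>d_*$. Since $\cosh z\le1+|z|^q$ on $[-1,1]$, we have $\mathbb Ee^{\pm\xi_{tj}/\tau}\le e^{m/\tau^q}=e^\Lambda$. Hence $\mathbb E(|\xi_{tj}|-2\tau\Lambda)_+\le2\tau e^{-\Lambda}$. Every admissible $z$ satisfies
$$\langle z,\xi\rangle\le8A\tau\Lambda+\delta_J\sum_{t,j}(|\xi_{tj}|-2\tau\Lambda)_+ .$$
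Using $de^{-\Lambda}=d_*/e$, we obtain
$$U\le\Phi\Big(8+\frac{d_*}{\Lambda\kappa_J}\Big).\tag{7}$$
It remains to choose the scales.

*Case 1: $d\le d_*$ and $b\ge1$.* Here $v=1$. Take $\delta_l=2^{-l}d^{-1/q}$ and $J=\lceil\log_2\Phi^{-2/q}\rceil$. Then $r_l^2\le2^{-l}$ and $\kappa_l=2^lb^{1/q}d$, so $h_l/m\lesssim(l+1)\Phi^2$. The sum in (5) is $\lesssim\Phi+(J+1)^2\Phi^2\lesssim\Phi$. Also $\delta_J^q\le\ln(1+b)/m$, so (6) gives $U\le(d/m)(\ln(1+b))^{1/q}\lesssim\Phi^2$.

*Case 2: $d\le d_*$ and $b<1$.* Here $q<2$, $d/m\le b$ and $\Phi^2\asymp bd/m$. Take $\delta_l=2^{-l}$ and $J=\lceil\log_2m^{1/q}\rceil$. By (6), $U\le d/m\lesssim\Phi$. With $\rho_l=\kappa_l/d$,
$$r_{l-1}^2\le4r_l^2=4b\min(\rho_l^{1-q},\rho_l^{-q}).$$
Thus $r_{l-1}\sqrt{h_l/m}$ is $\lesssim\Phi\rho_l^{1-q/2}\sqrt{\ln(e/\rho_l)}$ when $\rho_l\le1$, and $\lesssim\Phi\rho_l^{-q/2}\sqrt{\ln(e\rho_l)}$ when $\rho_l>1$. As $\rho_l$ doubles at each step, these terms sum to $\lesssim\Phi$. Finally, $\rho_J\le2bm/d$, so
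$$\sum_lh_l/m\lesssim\frac dm\ln^2\frac{ebm}d\lesssim\sqrt{\frac{bd}m}\lesssim\Phi.$$

*Case 3: $d>d_*$ and $q=2$.* Take $J=0$ and $\delta_0=\min(1,1/a)$. Then $\kappa_0=\max(a,a^2)\in[d_*,d]$, so $h_0\le\kappa_0\Lambda$. Since $v\kappa_0=a^2$, we get $vh_0/m\le\Phi^2$ and $h_0/m\le\Phi^2/v\le\Phi$. By (7), $U\le9\Phi$.

*Case 4: $d>d_*$ and $q<2$.* Take $\delta_l=2^{-l}$ and $J=\lfloor\log_2\tau\rfloor$. We have $a\tau=d_*\Lambda^{-1/q}\in[d_*/\Lambda,d_*]$, so (7) gives $U\le10\Phi$. With $k=J-l$,
$$\kappa_l\asymp2^{-k}a\tau,\qquad h_l/m\lesssim(k+1)2^{-k}\Phi,\qquad r_{l-1}^2\lesssim2^{k(q-1)}\Phi.$$
The sum in (5) is $\lesssim\Phi\sum_{k\ge0}(k+1)2^{-k(2-q)/2}\lesssim\Phi$. ∎

Clipping at $\tau$ changes the loss of example $(t,i)$ by at most
$$\omega_{ti}(w)=\min\Big(1,\sum_j|w_{tj}|\zeta_{tij}\Big),\qquad\zeta_{tij}=|x_{tij}|\mathbf 1\{|x_{tij}|>\tau\}.$$

**Lemma 3 (Clipping).** Let $d>d_*$ and $\Phi<v$.

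(a) Under (4), $\sup_{w\in W}\frac1n\sum_{t,i}\mathbb E\,\omega_{ti}(w)\le\Phi$.

(b) Under Assumption 2, $\mathbb E\sup_{w\in W}\frac1n\sum_{t,i}\omega_{ti}(w)\lesssim\Phi+S$.

*Proof.* Each column satisfies $\sum_i\mathbb E\zeta_{tij}\le\nu:=m\tau^{1-q}$. Since $a\nu/m=\Phi$, part (a) follows.

For $p=\infty$ all $\zeta_{tij}$ vanish, because $\tau>1$. Let $p<\infty$ and $s\ge4\nu$. In a column $(\zeta_1,\dots,\zeta_m)$, *mark* entry $i$ if
$$\sum_k\zeta_k\mathbf 1\{\zeta_k\le\zeta_i\}>s.$$
The unmarked entries of a column sum to at most $s$, as one sees by considering the largest of them. An example containing a marked entry contributes at most $1$. Therefore
$$\sup_{w\in W}\sum_{t,i}\omega_{ti}(w)\le As+\#\{\text{marked entries}\}.$$

Zero entries are never marked. Condition on $\zeta_i=z>0$. The other summands in the marking rule are independent, lie in $[0,z]$ and have total mean at most $\nu$. Chernoff's bound with parameter $1/z$ shows that entry $i$ is marked with probability at most
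$$\exp\Big(1+\frac{(e-1)\nu-s}{z}\Big)\le e^{1-s/(2z)}\le e\,(pz/s)^p.$$
Since $\mathbb E\zeta_i^p\le1$, the expectation in (b) is at most $as/m+ed(p/s)^p$. The choice $s=4\nu+p(dm/a)^{1/(p+1)}$ bounds this by
$$4\Phi+(p+e)(a^pd/m^p)^{1/(p+1)}.$$
If $d>am^{1/p}$, the last power equals $S$. Otherwise it is at most $am^{1/p-1}\le\Phi$. ∎

**Proof of Theorems 1(i) and 2(i).** Every $w\in W$ satisfies $|\mathcal E(w)-\mathcal E(0)|\le v$, so the excess risk never exceeds $2v$. We may therefore assume $\Phi<v$ and $\Gamma<v$. Let
$$V=\sup_{w\in W}\Big|\frac1n\sum_{t,i}\big(f_w(t,i)-\mathbb Ef_w(t,i)\big)\Big|.$$
The excess risk of $\hat w$ is at most $2V$, and symmetrization gives $\mathbb EV\le2\mathfrak R$. Apply (2) with $r^2=v$ and $u=\ln(1/\epsilon)$. Since $u/n=\Gamma^2/v\le\Gamma$, with probability at least $1-\epsilon$,
$$\mathcal E(\hat w)-\mathcal E(w^*)\lesssim\mathfrak R+\Gamma.\tag{8}$$

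If $d\le d_*$, Lemma 2 proves both claims. Suppose $d>d_*$. Lemma 2 applies to the clipped data, and Lemma 3(b) then gives $\mathfrak R\lesssim\Phi+S$ for the original data. This proves Theorem 1(i).

Applying (8) to the clipped distributions bounds the excess risk of $\tilde w$ under them by $C_p(\Phi+\Gamma)$. By Lemma 3(a), the clipped and original risks differ by at most $\Phi$, uniformly on $W$. This proves Theorem 2(i). ∎

**Proof of Theorem 3.** We return to the original units, so that $W$ has radius $\alpha$. Put
$$G=\sup_{w\in W}(\mathcal E-\hat{\mathcal E})(w)+(\hat{\mathcal E}-\mathcal E)(w^*),\qquad\hat{\mathfrak R}=\mathbb E_\sigma\sup_{w\in W}\frac1n\sum_{t,i}\sigma_{ti}\mathcal L(\langle w_t,x_{ti}\rangle,y_{ti}).$$
The excess risk is at most $G$, and $\mathbb EG\le2\mathbb E\hat{\mathfrak R}$. Replacing one example changes $G-2\hat{\mathfrak R}$ by at most $4/n$. By McDiarmid's inequality, with probability at least $1-\epsilon$,
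$$G\le2\hat{\mathfrak R}+2\sqrt{2\ln(1/\epsilon)/n}.$$

Replacing the loss by $f_w$ leaves $\hat{\mathfrak R}$ unchanged, so $\hat{\mathfrak R}\le\min(1,L\alpha\hat B_1/T)\le\min(1,\hat a_q)$. This suffices when $\Phi_q(\hat a_q)\ge\min(1,\hat a_q)$. Otherwise, regard the observed data as fixed and normalize with $B=\max(\hat B_q,1/(L\alpha))$. Then (4) holds, and Lemmas 2 and 3(a) give $\hat{\mathfrak R}\le C_q\Phi_q(\hat a_q)$. These estimates are deterministic, so they hold for all $q$ at once. ∎

### A.3 Proofs of the Lower Bounds

Take $\mathcal L(z,y)=(1-\cos(z-y))/2$ and fix a feature distribution. For $\theta\in W_+$ and $\gamma\in(0,1/2]$, give the label in task $t$ the conditional density
$$\frac{1+\gamma\cos(y-\langle\theta_t,x\rangle)}{2\pi},\qquad y\in[0,2\pi).$$
For tuples of predictors $F=(F_t)$ and $F'=(F'_t)$, define
$$\Delta(F,F')^2=\frac1T\sum_t\mathbb E\big[1-\cos(F_t(x)-F'_t(x))\big].$$
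Up to a constant factor, $\Delta$ is the $L_2$ distance between $e^{\mathrm iF}$ and $e^{\mathrm iF'}$, so it is a pseudometric. We identify weight vectors with their linear predictors. Direct integration gives
$$\mathcal E(F)-\mathcal E(\theta)=\frac\gamma4\Delta(F,\theta)^2,\qquad\mathrm{KL}(P_\theta\|P_{\theta'})\le2\gamma^2n\,\Delta(\theta,\theta')^2,\tag{9}$$
where $P_\theta$ is the law of the whole sample. For the second relation, bound the divergence of one label by its $\chi^2$ divergence. That is at most $\frac{\gamma^2}{1-\gamma}(1-\cos\langle\theta_t-\theta'_t,x\rangle)$. The first relation shows that we may take $w^*=\theta$.

**Lemma 4 (Testing).** Let $\Theta\subset W_+$ be finite, with $|\Theta|\ge2$ and $\Delta(\theta,\theta')^2\asymp\eta$ for all distinct pairs. Let $H=\ln|\Theta|$. If $|\Theta|=2$, we may instead take $H=\ln(1/\epsilon)$. Then, for a suitable $\gamma$, every algorithm has excess risk $\gtrsim\min(\eta,\sqrt{\eta H/n})$ with probability greater than $\epsilon$ under some $P_\theta$.

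*Proof.* Choose $\gamma=c\min(1,\sqrt{H/(n\eta)})$ so that all divergences are at most $H/8$. Consider the test that selects the element of $\Theta$ nearest to the output $F$.

For $H=\ln|\Theta|$, the testing bounds give worst-case error above $1/5$. Here we use the first bound when $|\Theta|\ge3$ and the second when $|\Theta|=2$. For $H=\ln(1/\epsilon)$, the error is at least $\epsilon^{1/8}/4>\epsilon$. An error forces $\Delta(F,\theta)^2\gtrsim\eta$, and (9) finishes the proof. ∎

**Lemma 5 (Packings).** In each of the following cases there is a feature distribution satisfying Assumption 2 and a set $\Theta$ as in Lemma 4.

(a) If $b\ge1$, we can take $\eta=1$ and $\ln|\Theta|\gtrsim D\ln(1+b)$.

(b) If $a\le\kappa\le d$ and $a^q\kappa^{1-q}\le1$, we can take $\eta=a^q\kappa^{1-q}$ and $\ln|\Theta|\gtrsim Th(\kappa)$.

*Proof.* Fix $\delta\in(0,1]$ and let the features be i.i.d. For $p\ge2$, each is uniform on $[-1,1]$. For $p<2$, each is uniform on $[-1/\delta,1/\delta]$ with probability $\delta^q$ and is zero otherwise. Assumption 2 holds in both cases.

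Since $|\sin z/z|\le1-\min(1,z^2)/7$, the characteristic function $\phi$ of a feature satisfies
$$|\phi(k\delta)|\le1-\delta^q/7\quad(k\in\mathbb Z\setminus\{0\}),\qquad\phi(\delta)\ge1-\delta^q.$$
Let $\theta,\theta'\in\delta\mathbb Z^D$ differ in $H_t$ coordinates of task $t$. From $\mathbb E\cos\langle\theta_t-\theta'_t,x\rangle=\prod_j\phi(\theta_{tj}-\theta'_{tj})$ we get
$$\frac1T\sum_t\min(1,\delta^qH_t)\lesssim\Delta(\theta,\theta')^2\le2.\tag{10}$$
If both vectors take values in $\{0,\delta\}$, then also $\Delta(\theta,\theta')^2\le\delta^q\sum_tH_t/T$.

For integers $K\ge1$ and $Q\ge2$, a Hamming ball of radius $K/8$ in $\{0,\dots,Q-1\}^K$ has at most $(8eQ)^{K/8}\le Q^{3K/4}$ points. Greedy selection therefore gives a code with at least $Q^{K/4}$ words and pairwise distances above $K/8$.

(a) Take $\delta=d^{-1/q}$, $K=D$ and $Q=\lfloor b^{1/q}\rfloor+1$. Let $\Theta$ be $\delta$ times the code. Then $\|\theta\|_1\le D\delta b^{1/q}=A$ and $\ln|\Theta|\gtrsim D\ln(1+b)$. Since $\delta^qH_t\le1$ and $\sum_tH_t>D/8$, (10) gives $\Delta^2\asymp1$.

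(b) Take $\delta=a/\kappa$, $K=\lfloor\kappa T\rfloor\ge1$, $M=\lfloor D/K\rfloor\ge1$ and $Q=M+1$. List the $D$ coordinates task by task and cut out $K$ consecutive blocks of length $M$. A code symbol $k\ge1$ puts weight $\delta$ on the $k$-th coordinate of its block, and the symbol $0$ leaves the block empty.

Then $\|\theta\|_1\le K\delta\le A$. Since $Q\ge\max(2,d/\kappa)$, we have $\ln|\Theta|\gtrsim Th(\kappa)$. A task meets at most $d/M+2\le2\kappa+2$ blocks, so $\delta^qH_t\le\delta^q(4\kappa+4)\le8$. Also $K/8\le\sum_tH_t\le2K$. Hence $\Delta^2\asymp\delta^qK/T\asymp a^q\kappa^{1-q}$. ∎

**Proof of Theorem 2(ii).** We first obtain the lower bound $\min(v,\Phi)$, up to a constant.

Suppose $b\ge1$. Lemmas 4 and 5(a) give $\min(1,\sqrt{(d/m)\ln(1+b)})$. For $d\le d_*$ this is $\min(1,\Phi)$. For $d>d_*$ we have $q<2$ and $d/m>b\ge1$, so it is of constant order.

Suppose $b<1$, which implies $a<d$. Lemmas 4 and 5(b) give $\min(\eta,\sqrt{\eta h(\kappa)/m})$. We choose $\kappa$ as follows.

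- If $d\le d_*$, take $\kappa=d$. Then $\eta=b\ge d/m$, and the bound is $\sqrt{bd/m}\ge\Phi$.
- If $d>d_*$ and $q=2$, take $\kappa=\max(a,a^2)$. Then $\eta=v$ and $h(\kappa)\ge\kappa\Lambda/2$, so the bound is at least $\min(v,\Phi/\sqrt2)$.
- If $d>d_*$ and $q<2$, consider the interval $[a\max(1,\tau),d]$. On it, $a^q\kappa^{1-q}$ is continuous and nonincreasing, running from $\min(a,\Phi)$ to $b<1$. Choose $\kappa$ where it equals $\eta=\min(v,\Phi)$. Then $h(\kappa)\ge h(a\tau)\ge a\tau\Lambda=m\Phi\ge m\eta$, so the bound is $\eta$.

For the confidence term, let $x$ be the constant first basis vector $\mathbf e_1$. Take $\theta=0$, and let $\theta'_t=\mathbf e_1$ on $\min(\lfloor A\rfloor,T)$ tasks and $\theta'_t=0$ elsewhere. Then $\Delta^2\asymp v$, and Lemma 4 with $H=\ln(1/\epsilon)$ gives $\min(v,\Gamma)$. The larger of the two lower bounds is at least half of $\min(v,\Phi+\Gamma)$. ∎

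**Lemma 6 (Spikes).** Suppose $S>0$, and put $\eta=\min(v,S)/2400$. If $n\eta\ge1$, there are a loss and distributions satisfying Assumptions 1 and 2 under which, with probability at least $3/5$, every empirical minimizer has excess risk at least $\eta/4$.

*Proof.* Use the loss $1-\psi(z)$ with $\psi(z)=\min(1,z_+)$. This is the ramp loss with all labels positive. Put
$$s=\frac{m\eta}a,\qquad\gamma=\frac s{2m}=\frac\eta{2a},\qquad\varpi=\frac{60\eta}d.$$
In each of the first $\lceil T/2\rceil$ tasks, the first feature is a *signal* feature, equal to the constant $\gamma\le1$. Every other feature independently equals $s$ (a *spike*) with probability $\varpi$ and is zero otherwise. Assumption 2 holds because $s^p\varpi=60(\eta/S)^{p+1}\le1$.

The condition $d>am^{1/p}$ gives $S\le d/m$, so both $m\varpi$ and $d\varpi$ are at most $1/40$. It also gives $D\ge2$, so at least $\lfloor D/2\rfloor\ge D/3$ columns are not signal columns.

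The number of spikes in the sample is binomial with mean $\nu\ge20n\eta\ge20$. By Chebyshev's inequality, it exceeds $\nu/2$ with probability at least $4/5$. Call a spike *isolated* if no other spike shares its column or its example. The expected number of non-isolated spikes is at most $\nu(m+d)\varpi\le\nu/20$. By Markov's inequality, there are fewer than $\nu/4$ of them with probability at least $4/5$. Thus, with probability at least $3/5$, there are more than $\nu/4>n\eta=sA$ isolated spikes. We work on this event.

Let $w$ be an empirical minimizer. The features are nonnegative, so the positive part of $w$ is feasible and has pointwise no larger loss. We may therefore assume $w\in W_+$. Since $m\gamma\le s$, the predictions on the examples with isolated spikes sum to at most $sA$. Hence one of these examples has prediction below $1$.

Suppose $w$ had positive weight on a signal feature. Move a small amount $\lambda>0$ of that weight to the spiked coordinate of this example. The result lies in $W_+$, and the total empirical loss falls by at least $(s-m\gamma)\lambda>0$. This contradicts minimality.

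So $w$ vanishes on the signal features, and
$$1-\mathcal E(w)\le as\varpi=m\varpi\eta\le\eta/40.$$
Spreading the budget evenly over the signal features instead gives predictions at most $2a\gamma\le1$. That vector has $1-\mathcal E=a\gamma=\eta/2$, which proves the claim. ∎

**Proof of Theorem 1(ii).** Theorem 2(ii) applies to $\hat w$ and gives the lower bound $c\min(v,\Phi+\Gamma)$. It remains to obtain $c\min(v,S)$ when $S>0$. If $n\eta\ge1$, this is Lemma 6. Otherwise $\min(v,S)<2400/n$, while $v\ge1/T\ge1/n$ implies $\min(v,\Gamma)\ge1/n$. In that case the first lower bound already suffices. ∎

### A.4 Bound Comparison

Contraction followed by Massart's lemma [3, Theorem 1] gives a complexity term of order $\hat a_2\sqrt{\ln(2dT)/m}$ when $L\alpha\hat B_2\ge1$. For $a\ge1/T$ we have $\Phi_2(a)\lesssim a\sqrt{\ln(2dT)/m}$, so Theorem 3 is never worse up to a constant. It removes the dependence on $T$ at a fixed budget per task. For $a>\sqrt d$, it also replaces linear growth in $a$ by growth of order $\sqrt{\ln a}$.

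With heavy tails the gain is polynomial, and no sharper maximal inequality can recover it. Let all entries independently equal $(mdT)^{1/p}$ with probability $1/(mdT)$ and zero otherwise. Assumption 2 holds, and with probability at least $1/e$ exactly one entry is nonzero. The Rademacher average of the linear class is therefore at least $a(mdT)^{1/p}/(em)$.

For $p=2$ and $a=1$, any bound obtained by contracting to the linear class is thus of order at least $\sqrt{dT/m}$ in the worst case. At a fixed confidence level, Theorem 1 gives
$$\sqrt{\ln(ed)/m}+(d/m^2)^{1/3}$$
for every $T$, and Theorem 2 removes the second term.
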